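\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rh}{r_n^{\rm h}}
\newcommand{\Cx}{C_{\rm x}}
\newcommand{\post}{\hat\rho_\lambda}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal constants and dimension-free minimax rates for exponential weighting with empirical hinge loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
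\maketitle

\begin{abstract}
We study sparse binary classification by exponential weighting with the empirical hinge loss and a scaled Student prior. Mai proved oracle inequalities for this method with leading constants $1+2C'$ and $1+3C'$ and with remainders that grow with the dimension, and asked whether they can be made sharp. Here $1+C'$ bounds the ratio of the empirical hinge and zero-one risks of the Bayes classifier. We show that the same method, tuned differently, has leading constant $C'$, or arbitrarily close to $C'$ at fast rates. The remainder is of order
\[
\min\bigg\{\frac{s}{nh}\log\Big(1+\frac{h\sqrt{Ln}}{s}\Big),\ \sqrt{\frac sn\log\Big(1+\frac Ls\Big)}\bigg\},
\]
where $s$ is the sparsity, $h$ is the noise margin, and $L$ is the $\ell_1$ radius of the prior times a bound on the average Euclidean norm of the covariates. This rate is free of the dimension, is minimax optimal, and is attained without knowing $s$ or $h$. No tuning improves the constant $C'$, so the method has no sharp oracle inequality when $C'>1$. A random intercept lowers the constant to $(1+C')/2$, which is optimal among all classifiers with a dimension-free guarantee.
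\end{abstract}

\section{Introduction}

When the number of features $d$ exceeds the sample size $n$, classification requires some structure. A common hypothesis is that the Bayes classifier is linear and uses only $s$ features. The benchmark excess risks are then $\sqrt{s\log(ed/s)/n}$ in general and $s\log(ed/s)/n$ under low noise \cite{AG}. The general theory of Vapnik--Chervonenkis classes \cite{MN}, including the recent optimal rates under Tsybakov noise \cite{HWX}, involves the same complexity $s\log(ed/s)$. Oracle inequalities for penalized hinge loss minimization also depend on $\log d$ \cite{TG,ACL}.

A probabilistic alternative is to weight each linear classifier by the exponential of its negative empirical hinge risk. Mai \cite{Mai} combined this idea with the heavy-tailed prior of Dalalyan and Tsybakov \cite{DT08,DT12}; see \cite{CA} for a related analysis of matrix completion. Suppose that the empirical hinge risk of the Bayes classifier is at most $1+C'$ times its empirical error, and let $R^*$ be the Bayes error. Omitting confidence terms, the main theorems of \cite{Mai} bound the prediction error by
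\begin{equation}\label{eq:old}
(1+2C')R^*+c_1\,s\sqrt{\frac{\log(n\sqrt d/s)}{n}}
\qquad\text{and}\qquad
(1+3C')R^*+c_2\,\frac{s\log(n\sqrt d/s)}{n},
\end{equation}
the second under a margin condition. The factors $c_1,c_2$ depend on $C'$, on the $\ell_1$ radius $C_1$ of the prior and on a bound $\Cx$ for the average norm of the covariates. Whether the leading constant can be one is left open there. The later paper \cite{Mai24} states an excess risk bound of order $s\log(d/s)/n$ under further hypotheses, among them a bounded loss and quadratic growth of the hinge risk in the parameter.

In this work we determine both the leading constant and the remainder, keeping the loss and the family of priors of \cite{Mai}. Put $L=C_1\Cx$. We replace the two bounds in \eqref{eq:old} by
\[
C'R^*+c\sqrt{\frac Ln}
\qquad\text{and}\qquad
(1+8\delta)C'R^*+c\,\frac{s\log(4Ln)}{\delta n},
\]
where $c$ is a numerical constant and $\delta\in(0,1/2]$ is arbitrary. Neither bound needs a margin condition. A finer tuning gives the rate in the abstract, for which we prove a matching lower bound in $n,s,h$ and $L$. In particular, $s\log(ed/s)/n$ is not in general the minimax rate under the assumptions of \cite{Mai}. We also show that the constant $C'$ cannot be improved for this method, which answers the question on sharp oracle inequalities.

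Dimension-free bounds are well known for almost surely bounded covariates. Euclidean margin bounds \cite{BM}, which are now tight \cite{LS}, give the complexity $L^2$ in our setting. Mendelson and Schechtman \cite{MS} showed that the $\ell_1$ ball, acting on the Euclidean ball, has shattering dimension of order $1/\varepsilon$ at scale $\varepsilon$. This leads to uniform deviations of order $\sqrt{L/n}$ for bounded covariates. Our bounds use only the sample average of the norms, and they identify the joint effect of sparsity and noise.

Our proofs are PAC-Bayesian \cite{Cat} and build on several known ideas. Clipping the hinge loss goes back to \cite{Zhang,Lec}, random perturbation of a linear classifier is used in \cite{McA}, and PAC-Bayes bounds are chained in \cite{AB}. In least squares regression, the Student prior is known to replace $d$ by the trace of the Gram matrix \cite{DT08,Ger}. The main new tool is Lemma \ref{lem:chain}, which chains Student perturbations over dyadic scales. Because of the heavy tails, the divergences at all scales together cost only a constant times the usual sparsity term of a single scale.

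Section \ref{sec:method} describes the problem and the method. Section \ref{sec:theory} gives the upper and lower bounds, and Section \ref{sec:adapt} gives a data-driven choice of the temperature. We conclude in Section \ref{sec:disc}. All proofs are in Appendix \ref{sec:proofs}.

\section{Problem and method}\label{sec:method}

\subsection{Problem statement}

We observe independent copies $(x_1,Y_1),\dots,(x_n,Y_n)$ of $(x,Y)\in\R^d\times\{-1,1\}$, and we write $p(x)=\PP(Y=1\mid x)$. With the convention $\sign(0)=1$, the prediction error and the empirical error of $\beta\in\R^d$ are
\[
R(\beta)=\PP\big(Y\ne\sign(\beta^\top x)\big),\qquad
r_n(\beta)=\frac1n\sum_{i=1}^n\one\{Y_i\ne\sign(\beta^\top x_i)\}.
\]
We suppose that $\eta^*(x)=\sign(\beta^{*\top}x)$ is a Bayes classifier and that $\|\beta^*\|_0\le s$, where $1\le s\le d$. We put $R^*=R(\beta^*)$ and $r_n^*=r_n(\beta^*)$. The letter $c$ denotes a positive numerical constant that may change between occurrences.

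\subsection{The method}

For a prior $\pi$ and an inverse temperature $\lambda>0$, the pseudo-posterior of \cite{Mai} is
\begin{equation}\label{eq:post}
\post(d\beta)\propto e^{-\lambda\rh(\beta)}\pi(d\beta),\qquad
\rh(\beta)=\frac1n\sum_{i=1}^n(1-Y_i\beta^\top x_i)_+ .
\end{equation}
Besides $\sign(\beta^\top x)$, we consider the prediction $\sign(\beta^\top x+U)$, where the intercept $U$ is independent and uniform on $[-1,1]$. Its error is
\[
\bar R(\beta)=\E\,\varphi(Y\beta^\top x),\qquad \varphi(z)=\min\{1,(1-z)_+/2\}.
\]
We write $\cE(\beta)=\bar R(\beta)-R^*$. Zhang's inequality \cite{Zhang}, whose short proof is recalled in the appendix, reads
\begin{equation}\label{eq:zhang}
R(\beta)-R^*\le2\,\cE(\beta).
\end{equation}
A bound on $\cE$ therefore covers both ways of predicting.

\subsection{The sparsity-inducing prior}

On the ball $B_1(C_1)=\{\beta:\|\beta\|_1\le C_1\}$, the prior has density
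\[
\pi(\beta)\propto\prod_{j=1}^d(\tau^2+\beta_j^2)^{-2}.
\]
Put $H=\log(C_1/\tau)$. For small $\tau$, each large coordinate lowers the logarithm of the prior mass by an amount of order $H$. Thus $H/\lambda$ is the price of one coordinate on the scale of the hinge risk. Our choices of $\lambda$ are proportional to $H$, so a very small $\tau$ has no statistical cost.

\section{Theoretical results}\label{sec:theory}

We use the first two assumptions of \cite{Mai}, with deterministic constants $\Cx$ and $C'$.

\begin{assume}\label{as:x}
The covariates satisfy $n^{-1}\sum_{i=1}^n\|x_i\|_2\le\Cx$.
\end{assume}

\begin{assume}\label{as:hinge}
The Bayes classifier satisfies $\rh(\beta^*)\le(1+C')r_n^*$.
\end{assume}

Both remain true when their constants are increased, so we take $C'\ge1$ and $L=C_1\Cx\ge1$. In all upper bounds, $\epsilon\in(0,1)$ and
\begin{equation}\label{eq:standing}
0<\tau\le C_1(4Lnd)^{-4},\qquad \|\beta^*\|_1\le C_1-2d\tau .
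\end{equation}
The first condition is a choice of tuning. The second also appears in \cite{Mai} and becomes weaker as $\tau$ decreases.

\begin{remark}
The two assumptions are properties of the sample. When we say that under them a bound holds with probability at least $1-\epsilon$, we mean that the event on which they hold and the bound fails has probability at most $\epsilon$. This includes the case in which they hold almost surely.
\end{remark}

\subsection{Bounds on prediction risk}

We measure the noise by
\[
\nu(h)=\E\big(h-|2p(x)-1|\big)_+,\qquad 0<h\le1 .
\]
Every distribution has $\nu(1)=2R^*$.

\begin{theorem}\label{thm:main}
Let $h\in(0,1]$, $\delta\in(0,1/2]$ and $0<u\le\log(4Ln)$, and set
\begin{equation}\label{eq:lambda}
\kappa=\delta h,\qquad \lambda=\frac{n\kappa H}{400u}.
\end{equation}
Under Assumptions \ref{as:x} and \ref{as:hinge}, with probability at least $1-\epsilon$,
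\begin{equation}\label{eq:main}
\int\cE\,d\post\le(1+4\delta)\frac{C'-1}{2}R^*+2\delta\nu(h)
+c\bigg[\frac{su}{n\kappa}+e^{-u}\sqrt{\frac Ln}+\frac{C'\log(2/\epsilon)}{n\kappa}\bigg].
\end{equation}
The same bound holds for $\cE(\hat\beta)$, where $\hat\beta\sim\post$ and the probability is over both the sample and the draw.
\end{theorem}

We first give two choices of $\lambda$ that do not involve $s$.

\begin{corollary}\label{cor:unknown}
Under Assumptions \ref{as:x} and \ref{as:hinge}, each of the following holds with probability at least $1-\epsilon$.
\begin{itemize}
\item[(i)] For any given $\lambda\ge ndH$,
\[
\int R\,d\post\le C'R^*+c\sqrt{\frac{L+C'\log(2/\epsilon)}{n}} .
\]
\item[(ii)] For $\delta\in(0,1/2]$ and $\lambda=n\delta H/(400\log(4Ln))$,
\[
\int R\,d\post\le(1+8\delta)C'R^*+c\,\frac{s\log(4Ln)+C'\log(2/\epsilon)}{\delta n}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
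Part (i) removes the sparsity, the dimension and the logarithm from the first bound in \eqref{eq:old}. Part (ii) removes the dimension and the margin condition from the second. In this corollary and the next, $R$ may be replaced by $\bar R$, and the excess of the bound over $R^*$ is then halved. For example, the constant $C'$ in (i) becomes $(1+C')/2$. Both corollaries also hold for one draw from $\post$, so they improve the contraction theorems of \cite{Mai} in the same way.
\end{remark}

\subsection{Sharp rates with known sparsity and margin}

\begin{assume}[Margin condition \cite{MN}]\label{as:margin}
Almost surely, $|2p(x)-1|\ge h$.
\end{assume}

Define
\[
\psi(\kappa)=\frac{s}{n\kappa}\log\Big(1+\frac{\kappa\sqrt{Ln}}{s}\Big),\qquad
\psi(0)=\sqrt{\frac Ln},\qquad
V=s\log\Big(1+\frac Ls\Big).
\]

\begin{corollary}\label{cor:known}
Take $\lambda=n\kappa H/(400u)$ with $u=\log(1+\kappa\sqrt{Ln}/s)$. Under Assumptions \ref{as:x} and \ref{as:hinge}, each of the following holds with probability at least $1-\epsilon$.
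\begin{itemize}
\item[(i)] For $\kappa=\min\{1/2,\sqrt{(V+C'\log(2/\epsilon))/n}\}$,
\[
\int R\,d\post\le C'R^*+c\sqrt{\frac{V+C'\log(2/\epsilon)}{n}} .
\]
\item[(ii)] If Assumption \ref{as:margin} holds with $h>0$, then for $\delta\in(0,1/2]$ and $\kappa=\delta h$,
\[
\int R\,d\post\le R^*+(1+4\delta)(C'-1)R^*+\frac c\delta\bigg[\psi(h)+\frac{C'\log(2/\epsilon)}{nh}\bigg].
\]
\end{itemize}
\end{corollary}

\begin{remark}
For $C'=1$ both inequalities are sharp, with leading constant one. For fixed $L$ and $h$, the rate $\psi(h)$ is of order $s\log(en/s^2)/n$ when $s\le\sqrt n$, and of order $n^{-1/2}$ for all larger $s$. When $d>n$, it has the same order as $s\log(ed/s)/n$ if $d$ is polynomial in $n$ and $s\le n^{b}$ for a fixed $b<1/2$. It has smaller order if $\log d/\log n\to\infty$ or $s\ge\sqrt n$.
\end{remark}

\subsection{Optimality of the rates and of the leading constants}\label{sec:lower}

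A learning rule $\hat\eta$ is any measurable map from samples to classifiers. The classifiers may be nonlinear or randomized, and $R(\hat\eta)$ denotes the error given the sample, averaged over the randomization.

\begin{theorem}\label{thm:lower}
Let $s\ge2$, $L\ge8$, $n\ge4V$, $d>64\sqrt{Ln}$ and $h\in[0,1]$. For every learning rule there is a distribution with the following properties. Its Bayes classifier is linear, with $\|\beta^*\|_0\le s$ and $\|\beta^*\|_1=C_1/2$. Assumption \ref{as:margin} holds, and Assumption \ref{as:hinge} holds almost surely with $C'=1$. With probability at least $1/4$, Assumption \ref{as:x} holds and
\[
R(\hat\eta)-R^*\ge c\min\big\{\psi(h),\sqrt{V/n}\big\}.
\]
If moreover $s\le L/12$ and $h\le1/2$, the distribution can be chosen with $\|x\|_2\le\Cx$ almost surely.
\end{theorem}

\begin{remark}
At a fixed confidence level, Theorem \ref{thm:lower} matches Corollary \ref{cor:known} with $C'=1$ up to a numerical constant. It includes the noiseless case $h=1$. There is no conflict with the lower bounds of \cite{AG}, which do not keep $L$ fixed.
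\end{remark}

\begin{theorem}\label{thm:const}
Fix $C'>1$ and $\theta\in(0,1/4)$, and let $C_1=6$ and $\Cx=3/\theta$. The following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] There is a fixed distribution with three features, padded with zeros to any dimension $d\ge3$, such that with probability tending to one,
\[
\inf_{\lambda>0,\ \tau>0}\int R\,d\post\ge R^*+(1-3\theta)(C'-1)R^* .
\]
\item[(ii)] For $d=4^n+1$ and every sequence of learning rules, there are distributions such that with probability tending to one,
\[
R(\hat\eta)\ge R^*+(1-3\theta)\frac{C'-1}{2}R^* .
\]
\end{itemize}
In both cases $R^*=1/(8C')$, $\|\beta^*\|_0\le3$, $\|\beta^*\|_1\le C_1/2$, and $\|x\|_2\le\Cx$ almost surely. Assumption \ref{as:margin} holds with $h=1/2$, and Assumption \ref{as:hinge} holds with probability tending to one.
\end{theorem}

\begin{remark}
Part (i) and Corollary \ref{cor:unknown} show that $C'$ is the best leading constant for $\int R\,d\post$. For $C'>1$, no tuning gives a sharp oracle inequality, even if it depends on the data. This remains true under the margin assumption of \cite{Mai}, which follows from Assumption \ref{as:margin} with constant $1/h$. By part (ii), no rule whose remainder vanishes uniformly in $d$ can improve on the constant $(1+C')/2$ of the random intercept.
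\end{remark}

The leading constant one can be recovered by giving up the convexity of the loss.

\begin{proposition}\label{prop:trunc}
In \eqref{eq:post}, replace the loss $(1-z)_+$ by $\min\{2,(1-z)_+\}$. Then Theorem \ref{thm:main} holds without Assumption \ref{as:hinge}, with $C'=1$ and with
$\mu_n=n^{-1}\#\{i:|\beta^{*\top}x_i|<1\}$
added to the right side of \eqref{eq:main}. If Assumption \ref{as:hinge} holds almost surely for some $C'$, then $\mu_n=0$ almost surely.
\end{proposition}

\section{Choosing the temperature from the data}\label{sec:adapt}

Suppose that a second, independent sample of size $n$ is available, for instance after splitting the data. Let $P_n'$ denote the average over it. Consider the candidates
\[
\lambda_0=ndH,\qquad \lambda_j=\frac{2^jH}{1600}\sqrt{\frac nL},\quad 1\le j\le M=\lceil\log_2(3\sqrt{Ln})\rceil,
\]
and their losses $\phi_j(x,Y)=\int\varphi(Y\beta^\top x)\,\hat\rho_{\lambda_j}(d\beta)$. Put
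\[
y_j=\log(4^{j+1}/\epsilon),\qquad
T_{ij}=3\sqrt{\frac{y_j\,P_n'(\phi_i-\phi_j)^2}{n}}+\frac{6y_j}{n}.
\]
Start from $i=0$. For $j=1,\dots,M$ in turn, replace $i$ by $j$ if $P_n'(\phi_i-\phi_j)>T_{ij}$. Let $\hat\lambda$ be the final value of $\lambda_i$. Selection by such pairwise tests follows \cite{Lep,Tsy}. The rule does not use $s$, $C'$ or the noise level.

\begin{theorem}\label{thm:adapt}
Let $h\in(0,1]$, $\delta\in(0,1/2]$ and $\kappa=\delta h$. Under Assumptions \ref{as:x} and \ref{as:hinge} on the first sample, with probability at least $1-2\epsilon$,
\[
\int\cE\,d\hat\rho_{\hat\lambda}\le(1+4\delta)^2\frac{C'-1}{2}R^*+10\delta\nu(h)
+c\bigg[\psi(\kappa)+\frac{C'\log(2/\epsilon)}{n\kappa}\bigg].
\]
\end{theorem}

Since $h$ and $\delta$ enter only the analysis, this single procedure attains both rates of Corollary \ref{cor:known}, with no additional logarithmic factor.

\section{Discussion and Conclusion}\label{sec:disc}

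Under a bound on the average norm of the covariates, exponential weighting with the hinge loss and a Student prior has a minimax optimal remainder that does not depend on the dimension. Its best leading constant is $C'$, and a random intercept lowers it to $(1+C')/2$.

These results are statistical. A small $\tau$ and a large $\lambda$ may slow down Langevin samplers, and we give no bound on their running time. We also leave open the exact rate for almost surely bounded covariates when $s>L/12$ or $h>1/2$. In that range our lower bound uses the fact that Assumption \ref{as:x} constrains only an average.

\appendix
\section{Proofs}\label{sec:proofs}

Write $P$ for expectation over $(x,Y)$, $P_n$ for the sample average, and $\K$ for the Kullback--Leibler divergence. We use the Donsker--Varadhan inequality
$\int f\,d\rho\le\K(\rho,\mu)+\log\int e^f d\mu$,
valid for probability measures $\rho,\mu$ and bounded measurable $f$ \cite[Lemma 1.1.3]{Cat}.

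Put $\xi=Y\eta^*(x)$ and $g_\beta(x)=\varphi(\eta^*(x)\beta^\top x)\in[0,1]$. Since $\varphi(-z)=1-\varphi(z)$ and $\E[\xi\mid x]=|2p(x)-1|$,
\begin{equation}\label{eq:identity}
\varphi(Y\beta^\top x)-\one\{Y\ne\eta^*(x)\}=\xi g_\beta(x),\qquad
\cE(\beta)=P(\xi g_\beta)=P\big(|2p-1|\,g_\beta\big).
\end{equation}
We have $g_\beta\ge1/2$ wherever $\sign(\beta^\top x)\ne\eta^*(x)$, which proves \eqref{eq:zhang}. The definition of $\nu$ gives
\begin{equation}\label{eq:margin}
h\,Pg_\beta\le\cE(\beta)+\nu(h).
\end{equation}

The next lemma is a standard PAC-Bayes form of Bernstein's inequality.

\begin{lemma}\label{lem:pb}
Let $(Z_\omega)$ be a jointly measurable family of functions of $(x,Y)$ with values in $[-1,1]$. Fix a probability measure $\mu$ on the indices, $b\in(0,1]$ and $y>0$. With probability at least $1-e^{-y}$, for all probability measures $\rho$,
\[
\int(P-P_n)Z_\omega\,d\rho\le b\int PZ_\omega^2\,d\rho+\frac{\K(\rho,\mu)+y}{nb}.
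\]
\end{lemma}

\begin{proof}
The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$\E\exp\{nb(P-P_n)Z_\omega-nb^2PZ_\omega^2\}\le1$.
Integrate over $\mu$, and apply the Markov and Donsker--Varadhan inequalities.
\end{proof}

For a single function the divergence term is zero.

Let $\zeta\in\R^d$ have independent coordinates with density $q(z)=\frac2\pi(1+z^2)^{-2}$. Each coordinate is symmetric, has variance one, and satisfies $\PP(|\zeta_j|>z)\le z^{-3}$. Let $K(\beta,\sigma)$ be the divergence of the law of $\beta+\sigma\zeta$ with respect to the law of $\sigma\zeta$, and put
\[
\Lambda_t(\beta)=\sum_{j=1}^d\log(1+|\beta_j|/t).
\]
The following lemmas are proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:student}
We have $q(z+b)\ge(1+|b|)^{-4}q(z)$ for all real $z,b$. For all $t>0$ and $\beta\in\R^d$,
\[
\sum_{k\ge0}2^{-k}K(\beta,2^{-k}t)\le32\Lambda_t(\beta).
\]
\end{lemma}

\begin{lemma}\label{lem:chain}
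Fix $\kappa\in(0,1]$ and $t>0$. With probability at least $1-\epsilon$, for all $\beta\in\R^d$,
\[
(P-P_n)(\xi g_\beta)\le\kappa Pg_\beta+15\kappa t\,P_n\|x\|_2+\frac{48\Lambda_t(\beta)+30\log(8/\epsilon)}{n\kappa}.
\]
\end{lemma}

\begin{lemma}\label{lem:psi}
The function $\psi$ is nonincreasing on $[0,\infty)$, and
$\frac12\sqrt{V/n}\le\psi(\sqrt{V/n})\le\sqrt{V/n}$.
If $\kappa>0$ and $u=\log(1+\kappa\sqrt{Ln}/s)$, then $e^{-u}\sqrt{L/n}\le su/(n\kappa)=\psi(\kappa)$.
\end{lemma}

\subsection{Proofs of the upper bounds}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
We work on the event where Assumptions \ref{as:x} and \ref{as:hinge} hold. By \eqref{eq:standing} and $u\le\log(4Ln)$,
\begin{equation}\label{eq:small}
H\ge4u,\qquad de^{-H/2}\le e^{-2u},\qquad de^{-H}\le1/256,\qquad 2d\tau\Cx\le1/n .
\end{equation}
Let $N(\beta)$ be the number of coordinates with $|\beta_j|>C_1e^{-H/2}=\tau e^{H/2}$.

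\smallskip\noindent\textit{Step 1: a uniform deviation bound.}
Use $\log(1+z)\le2u+e^{-2u}z$ on the coordinates counted by $N(\beta)$, and $\log(1+z)\le z$ on the others. For $\beta\in B_1(C_1)$ this gives
\[
\Lambda_t(\beta)\le2uN(\beta)+\frac{C_1}{t}\big(e^{-2u}+de^{-H/2}\big)\le2uN(\beta)+\frac{2C_1e^{-2u}}{t}.
\]
Apply Lemma \ref{lem:chain} with $t=e^{-u}\kappa^{-1}\sqrt{C_1/(\Cx n)}$, and then \eqref{eq:margin}. Outside an event of probability at most $\epsilon/3$, all $\beta\in B_1(C_1)$ satisfy
\begin{equation}\label{eq:step1}
(1-\delta)\cE(\beta)\le P_n(\xi g_\beta)+\delta\nu(h)+111e^{-u}\sqrt{\frac Ln}
+\frac{96uN(\beta)+30\log(24/\epsilon)}{n\kappa}.
\end{equation}

\smallskip\noindent\textit{Step 2: the pseudo-posterior penalizes $N(\beta)$.}
Let $\Pi$ be the law of $\tau\zeta$, so that $\pi$ is $\Pi$ conditioned on $B_1(C_1)$. Markov's inequality gives $\Pi(B_1(2d\tau))\ge1/2$. Hence $\Pi\le\pi\le2\Pi$ on $B_1(C_1)$.

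The set $A=\beta^*+B_1(2d\tau)$ lies in $B_1(C_1)$, and $1+|\beta_j^*|/\tau\le e^H$ for all $j$. By Lemma \ref{lem:student},
\[
\pi(A)\ge\Pi(A)\ge\tfrac12\prod_{j=1}^d(1+|\beta_j^*|/\tau)^{-4}\ge\tfrac12e^{-4sH}.
\]
The loss is $1$-Lipschitz, so $\rh(\beta)\le\rh(\beta^*)+1/n$ on $A$ by Assumption \ref{as:x} and \eqref{eq:small}. The normalizing constant in \eqref{eq:post} is therefore at least
$\frac12\exp\{-4sH-\lambda\rh(\beta^*)-\lambda/n\}$. Define
\[
F(\beta)=\lambda\big[\rh(\beta)-\rh(\beta^*)-1/n\big]+\tfrac12HN(\beta)-4sH .
\]
Since $\PP(|\zeta_j|>e^{H/2})\le e^{-3H/2}$, we obtain
\begin{equation}\label{eq:F}
\int e^Fd\post\le2\int e^{HN/2}d\pi\le4\int e^{HN/2}d\Pi\le4(1+e^{-H})^d\le5 .
\end{equation}

\smallskip\noindent\textit{Step 3: conclusion.}
By \eqref{eq:identity} and $2\varphi(z)\le(1-z)_+$, we have $P_n(\xi g_\beta)\le\rh(\beta)/2-r_n^*$. Moreover, $H/\lambda=400u/(n\kappa)$ and $1/(2\lambda)\le50/(n\kappa)$. The definition of $F$ then gives
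\begin{equation}\label{eq:step3}
P_n(\xi g_\beta)\le\Big[\frac{\rh(\beta^*)}{2}-r_n^*\Big]+\frac1{2n}
+\frac{800su-100uN(\beta)+50F(\beta)_+}{n\kappa}.
\end{equation}
The bracket is at most $(C'-1)r_n^*/2$ by Assumption \ref{as:hinge}. Lemma \ref{lem:pb}, applied to $-\one\{Y\ne\eta^*(x)\}$ with $b=\delta$, shows that
\[
r_n^*\le(1+\delta)R^*+\frac{\log(3/\epsilon)}{n\delta}
\]
outside an event of probability at most $\epsilon/3$.

Insert \eqref{eq:step3} into \eqref{eq:step1}. The total coefficient of $N(\beta)$ is negative, so we drop that term. Divide by $1-\delta\ge1/2$ and use $(1+\delta)/(1-\delta)\le1+4\delta$. For all $\beta\in B_1(C_1)$,
\[
\cE(\beta)\le(1+4\delta)\frac{C'-1}{2}R^*+2\delta\nu(h)
+c\bigg[e^{-u}\sqrt{\frac Ln}+\frac{su+C'\log(2/\epsilon)+F(\beta)_+}{n\kappa}\bigg].
\]
By \eqref{eq:F}, $\int F_+\,d\post\le5$ and $\post\{F>\log(15/\epsilon)\}\le\epsilon/3$. The first inequality proves \eqref{eq:main}, and the second proves the bound for one draw.
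\end{proof}

\begin{proof}[\bf Proof of Corollaries \ref{cor:unknown} and \ref{cor:known}]
In each case we bound $\int\cE\,d\post$ and apply \eqref{eq:zhang}. When $h=1$, the first two terms of \eqref{eq:main} sum to
\begin{equation}\label{eq:h1}
\frac{C'-1}{2}R^*+2\delta(1+C')R^* .
\end{equation}
For part (i) of either corollary we may suppose $(1+C')R^*\le2$, since otherwise $\cE\le1-R^*\le(C'-1)R^*/2$. The second term of \eqref{eq:h1} is then at most $4\delta$. We may also suppose that the value of $\delta$ chosen below is at most $1/2$, since otherwise the bound is trivial.

For Corollary \ref{cor:unknown}(i), take $h=1$, $\delta=\sqrt{C'\log(2/\epsilon)/n}$ and $u=n\delta H/(400\lambda)\le1$. Then $su/(n\kappa)\le1/n$, so the bracket in \eqref{eq:main} is at most $2\sqrt{L/n}+\delta$.

For Corollary \ref{cor:known}(i), take $h=1$ and $\delta=\sqrt{(V+C'\log(2/\epsilon))/n}$. By Lemma \ref{lem:psi}, the bracket is at most $2\psi(\delta)+\delta\le3\delta$.

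For Corollary \ref{cor:unknown}(ii), take $h=1$ and $u=\log(4Ln)$. Use \eqref{eq:h1}, $1+C'\le2C'$ and $e^{-u}\sqrt{L/n}\le1/n$.

For Corollary \ref{cor:known}(ii), use $\nu(h)=0$, Lemma \ref{lem:psi} and $\psi(\delta h)\le\psi(h)/\delta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:trunc}]
The truncated loss equals $2\varphi$ and is $1$-Lipschitz. The proof of Theorem \ref{thm:main} therefore applies up to \eqref{eq:step3}, and Assumption \ref{as:hinge} is not used before that point. The bracket in \eqref{eq:step3} now equals $P_n(\xi g_{\beta^*})$. It is at most $\mu_n/2$, because $g_{\beta^*}(x)=(1-|\beta^{*\top}x|)_+/2$. The first claim follows as before.

Suppose that $\PP(|\beta^{*\top}x|<1)>0$. Since $\PP(\xi=1\mid x)\ge1/2$, with positive probability all observations have $|\beta^{*\top}x_i|<1$ and $Y_i=\eta^*(x_i)$. Then $r_n^*=0<\rh(\beta^*)$, and Assumption \ref{as:hinge} fails. This proves the second claim.
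\end{proof}

\subsection{Proof of auxiliary lemmas}\label{sec:aux}

\begin{proof}[\bf Proof of Lemma \ref{lem:student}]
The first claim follows from $\sqrt{1+(z+b)^2}\le(1+|b|)\sqrt{1+z^2}$. By Jensen's inequality and symmetry, the divergence of a one-dimensional shift by $b$ is
\[
2\,\E\log\Big(1+\frac{2b\zeta_1+b^2}{1+\zeta_1^2}\Big)\le2\log(1+b^2).
\]
Thus $K(\beta,\sigma)\le2\sum_j\log(1+\beta_j^2/\sigma^2)$. For $b>0$, comparison with the integrals over $[2^{-k-1},2^{-k}]$ gives
\[
\sum_{k\ge0}2^{-k}\log(1+4^kb^2)\le2\int_0^1\log\Big(1+\frac{b^2}{\sigma^2}\Big)d\sigma
=2\log(1+b^2)+4b\arctan\frac1b .
\]
This is at most $16\log(1+b)$, because $b\arctan(1/b)\le\min\{1,2b\}\le3\log(1+b)$. Take $b=|\beta_j|/t$ and sum over $j$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:chain}]
Let $J\ge0$ be the largest integer with $2^J\kappa\le1$. For $0\le k\le J$, put $\sigma_k=2^{-k}t$ and $\theta_k=\beta+\sigma_k\zeta^{(k)}$, where the $\zeta^{(k)}$ are independent copies of $\zeta$. Let $\E_\zeta$ be the expectation over these copies, and let $K_k=K(\beta,\sigma_k)$ and $K_{-1}=0$. Define
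\[
Z_0=\xi g_{\theta_0},\qquad Z_k=\xi(g_{\theta_k}-g_{\theta_{k-1}})\quad(1\le k\le J),\qquad
w(x)=\min\{1,\kappa t\|x\|_2\}.
\]
Then
\begin{equation}\label{eq:tele}
\xi g_\beta=\sum_{k=0}^J\E_\zeta Z_k+\E_\zeta\,\xi(g_\beta-g_{\theta_J}).
\end{equation}

\smallskip\noindent\textit{Step 1: one PAC-Bayes bound per scale.}
Regard $Z_k$ as a family indexed by $(\theta_k,\theta_{k-1})$, or by $\theta_0$ if $k=0$. Apply Lemma \ref{lem:pb} with $b=2^k\kappa$ and $y=\log(2^{k+2}/\epsilon)$, taking for $\mu$ the law of the index when $\beta=0$. With probability at least $1-\epsilon/2$, for all $k\le J$ and all $\beta$,
\begin{equation}\label{eq:level}
(P-P_n)\E_\zeta Z_k\le2^k\kappa\,P\E_\zeta Z_k^2+\frac{K_k+K_{k-1}+\log(2^{k+2}/\epsilon)}{2^kn\kappa}.
\end{equation}
By Lemma \ref{lem:student}, the last terms sum over $k$ to at most $[48\Lambda_t(\beta)+2\log(8/\epsilon)]/(n\kappa)$.

\smallskip\noindent\textit{Step 2: the variances.}
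Put $z=t\|x\|_2$. The function $\varphi$ is $1/2$-Lipschitz with values in $[0,1]$, and $\E_\zeta(\zeta^\top x)^2=\|x\|_2^2$. Hence
\[
\E_\zeta|g_{\theta_k}-g_\beta|\le\min\{1,2^{-k-1}z\},\qquad
\E_\zeta Z_k^2\le\tfrac54\min\{1,4^{-k}z^2\}\quad(k\ge1).
\]
Since $Z_0^2\le g_{\theta_0}$, the first inequality gives $\kappa\E_\zeta Z_0^2\le\kappa g_\beta+w$. Since $2^{-J-1}<\kappa$, it also bounds the last term of \eqref{eq:tele} by $w$ in absolute value.

Split the sum $\sum_{k=1}^J2^k\min\{1,4^{-k}z^2\}$ according to whether $2^k\le z$. Each part is a geometric sum bounded by $2z$. The whole sum is also at most $2^{J+1}\le2/\kappa$. Therefore $\sum_{k=1}^J2^k\kappa\,\E_\zeta Z_k^2\le5w$.

\smallskip\noindent\textit{Step 3: summation.}
Combining these estimates with \eqref{eq:tele} and \eqref{eq:level},
\[
(P-P_n)(\xi g_\beta)\le\kappa Pg_\beta+7Pw+P_nw+\frac{48\Lambda_t(\beta)+2\log(8/\epsilon)}{n\kappa}.
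\]
As $w^2\le w$, Lemma \ref{lem:pb} with $b=1/2$ gives $Pw\le2P_nw+4\log(2/\epsilon)/n$ with probability at least $1-\epsilon/2$. Finally, $P_nw\le\kappa tP_n\|x\|_2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:psi}]
With $z=\kappa\sqrt{Ln}/s$ we have $\psi(\kappa)=\sqrt{L/n}\,\log(1+z)/z$. This gives monotonicity. It also gives the last claim, since $\log(1+z)\ge z/(1+z)$. Now put $v=L/s$. Then
\[
\frac{\psi(\sqrt{V/n})}{\sqrt{V/n}}=\frac{\log\big(1+\sqrt{v\log(1+v)}\big)}{\log(1+v)} .
\]
This ratio lies in $[1/2,1]$, because $\sqrt{1+v}-1\le v/\sqrt{1+v}\le\sqrt{v\log(1+v)}\le v$.
\end{proof}

\subsection{Proofs for the lower bounds of Section \ref{sec:lower}}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
We use Fano's method. By rescaling the covariates we may take $C_1=4$ and $\Cx=L/4$. Write $[m]=\{1,\dots,m\}$.

\smallskip\noindent\textit{Step 1: parameters.}
Set
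\begin{gather*}
\gamma=\max\{h,\sqrt{V/n}\},\qquad a=\gamma\sqrt{Ln},\qquad \alpha=\frac{\psi(\gamma)}{2000\gamma},\\
k=\min\{s-1,\lfloor a\rfloor\},\qquad m=16\lceil a/k\rceil .
\end{gather*}
Here $a\ge\sqrt{LV}\ge1$, so $1\le k\le a$ and $km\le32a$. Lemma \ref{lem:psi} gives
\[
\psi(\gamma)\ge\tfrac12\min\{\psi(h),\sqrt{V/n}\},\qquad \alpha\le\frac1{2000},\qquad \alpha a\le\frac L{2000}.
\]
We also have
\begin{equation}\label{eq:entropy}
k\log m\ge\tfrac12s\log(1+a/s)=1000\,n\alpha\gamma^2 .
\end{equation}
Indeed, if $k=s-1$, then $k\ge s/2$ and $m\ge1+a/s$. If $k=\lfloor a\rfloor$, then $k\log m\ge a\ge s\log(1+a/s)$.

We use two designs. For the general claim, take $m_1=1$ and $m_2=m$. For the claim about bounded covariates, take
\[
m_2=\min\{m,\lfloor L/(12k)\rfloor\}\ge1,\qquad m_1=\lceil m/m_2\rceil .
\]
In both designs $m\le m_1m_2\le2m$, and so $km_1m_2\le64a<d$. Also $\alpha m_1\le1$. This is clear if $m_1=1$, and otherwise $m_2\ge L/(24k)$ gives $m_1\le2m/m_2\le1536a/L$.

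\smallskip\noindent\textit{Step 2: the distributions.}
Choose distinct coordinate vectors $e_0$ and $e_{b,i,j}$ for $(b,i,j)\in[k]\times[m_1]\times[m_2]$. With probability $1-\alpha m_1$, set $x=e_0$. Otherwise call the draw active, choose a block $b\in[k]$, an index $i\in[m_1]$ and $\omega\in\{0,1\}^{m_2}$ independently and uniformly, and set
\[
x=e_0+2k\sum_{j=1}^{m_2}\omega_je_{b,i,j}.
\]
We include these latent variables in the observations, which can only help the learner.

For $v=(v_b)_{b\le k}$ with $v_b=(i_b,j_b)\in[m_1]\times[m_2]$, define $P_v$ by giving $Y$ the conditional mean $\gamma\,\beta_v^\top x$, where
\[
\beta_v=e_0-\frac1k\sum_{b=1}^ke_{b,i_b,j_b}.
\]
Let $S_{b,v_b}$ be the event that the draw is active with block $b$, index $i_b$ and $\omega_{j_b}=1$. Then $\beta_v^\top x=-1$ on $\bigcup_bS_{b,v_b}$, and $\beta_v^\top x=1$ elsewhere. Thus $\beta^*=\beta_v$ gives a Bayes classifier, Assumption \ref{as:margin} holds, and $\rh(\beta^*)=2r_n^*$. Moreover, $\|\beta^*\|_1=2$ and $\|\beta^*\|_0=k+1\le s$.

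In the second design, $\|x\|_2\le3km_2\le\Cx$. In the first, $\|x\|_2\ge1$ and
\[
\E\|x\|_2-1\le2\alpha k\sqrt m\le12\alpha a\le12L/2000 .
\]
Since $\Cx-1\ge L/8$, Markov's inequality shows that Assumption \ref{as:x} fails with probability less than $1/12$.

There is a law $P_0$ with $\K(P_v,P_0)\le2\alpha\gamma^2$ for all $v$. In the first design, make the labels of active draws uniform. The divergence is then at most the $\chi^2$ divergence, which equals $\alpha\gamma^2$. In the second design $\gamma\le1/2$, and we give all labels the conditional mean $\gamma$. The divergence is then $\frac12\alpha\gamma\log\frac{1+\gamma}{1-\gamma}\le2\alpha\gamma^2$.

\smallskip\noindent\textit{Step 3: testing.}
Let $f(x)$ be the probability that the learned classifier predicts $-1$ at $x$. Under $P_v$,
\[
R(\hat\eta)-R^*\ge\gamma\sum_{b=1}^kP\Big(|f-\one_{S_{b,v_b}}|\,\one\{\text{active with block }b\}\Big).
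\]
For fixed $b$, two distinct sets $S_{b,v_b}$ have a symmetric difference of probability at least $\alpha/(2k)$. So, given $f$, at most one value of $v_b$ makes the $b$th summand smaller than $\alpha/(4k)$. Let $W$ be the number of summands smaller than $\alpha/(4k)$. Then
\[
R(\hat\eta)-R^*\ge\frac{\gamma\alpha}{4}\Big(1-\frac Wk\Big).
\]

Let $v$ be uniform. If the sample is drawn from $P_0$ independently of $v$, then $\E\,m^W\le(1+m/(m_1m_2))^k\le2^k$. If instead it is drawn from $P_v$, the Donsker--Varadhan inequality, \eqref{eq:entropy} and $m\ge16$ give
\[
(\log m)\,\E W\le2n\alpha\gamma^2+k\log2\le\tfrac12k\log m .
\]
Hence, for some $v$, we have $W\le3k/4$ with probability at least $1/3$. On this event the excess risk is at least $\gamma\alpha/16=\psi(\gamma)/32000$. Its intersection with Assumption \ref{as:x} has probability at least $1/4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:const}]
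Put $r=1/(8C')$, $\Delta=(C'-1)r<1/8$ and $m=(1-2\theta)\Delta$.

\smallskip\noindent\textit{Part (i).}
Let $x$ take four values:
\[
\begin{array}{l|l|l}
\text{value}&\text{probability}&p(x)\\\hline
z_1=e_3&4r&3/4\\
z_2=\frac\theta6\big(e_2-(1-\theta)e_1\big)&m&1\\
z_3=\frac16(e_1-e_2)&\theta\Delta&1\\
z_4=\frac2\theta(e_1-e_2)&1-4r-m-\theta\Delta&1
\end{array}
\]
The last probability exceeds $3/8>m$. The vector $\beta^*=e_1+(1-\theta/2)e_2+e_3$ has score $1$ at $z_1$ and $z_4$, and a positive score at $z_2$ and $z_3$. It gives a Bayes classifier with $R^*=r$. Its expected hinge loss is at most $2r+(1-\theta)\Delta<(1+C')r$.

Let $n_j$ be the number of observations at $z_j$. By the law of large numbers, with probability tending to one Assumption \ref{as:hinge} holds and $n_3\ge\theta n_2$. Fix such a sample and any $\lambda,\tau>0$.

Let $T$ multiply the second coordinate by $1-\theta$, and consider $\beta\in B_1(6)$ with $\beta_2>0$. Then $T\beta\in B_1(6)$ and $\pi(T\beta)\ge\pi(\beta)$. In passing from $\beta$ to $T\beta$, the hinge losses at $z_1$ and $z_4$ do not increase, and the loss at $z_2$ increases by at most $\theta^2\beta_2/6$. The loss at $z_3$ decreases by exactly $\theta\beta_2/6$, because the score at $z_3$ is at most one throughout the ball. Thus $\rh(T\beta)\le\rh(\beta)$, and the density of $\post$ at $T\beta$ is at least its density at $\beta$.

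Let $G=\{\beta\in B_1(6):(1-\theta)\beta_1<\beta_2<\beta_1\}$, on which $\beta_1,\beta_2>0$. The sets $T^jG$, $j\ge0$, are disjoint, and $T$ has Jacobian $1-\theta$. Therefore
\[
1\ge\sum_{j\ge0}\post(T^jG)\ge\sum_{j\ge0}(1-\theta)^j\post(G)=\post(G)/\theta .
\]
Almost every $\beta\in B_1(6)\setminus G$ misclassifies $z_2$ or $z_4$, and so has excess risk at least $m$. Hence $\int R\,d\post-R^*\ge(1-\theta)m\ge(1-3\theta)\Delta$.

\smallskip\noindent\textit{Part (ii).}
Index the coordinates by $0,\dots,4^n$, and define $P_v$ for $v\in[4^n]$ as follows. With probability $1-m$, set $x=e_0$, where $p(e_0)=1-r/(1-m)\ge6/7$. With probability $m$, draw $\omega$ uniformly from $\{-1,1\}^{4^n}$, and set $x=2^{-n}(0,\omega)$ and $Y=\omega_v$.

Then $\|x\|_2=1$, and $\beta^*=e_0+e_v$ gives a Bayes classifier with $R^*=r$. We have $\rh(\beta^*)\le2r_n^*+P_n\one\{x\ne e_0\}$ and $m<\Delta$. So Assumption \ref{as:hinge} holds with probability tending to one, uniformly in $v$.

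Let $f(\omega)\in[-1,1]$ be the mean prediction of the learned classifier at $2^{-n}(0,\omega)$, and put $f_v=\E_\omega[f(\omega)\omega_v]$. The excess risk under $P_v$ is at least $m(1-f_v)/2$. Bessel's inequality gives $\sum_vf_v^2\le1$.

Let $P_0$ be obtained by making the labels at $x\ne e_0$ uniform. The likelihood ratio of the sample under $P_v$ with respect to $P_0$ is at most $2^n$. Consequently,
\[
4^{-n}\sum_v\E_vf_v^2\le2^n4^{-n}\,\E_0\sum_vf_v^2\le2^{-n}.
\]
For some $v$, we thus have $f_v\le\theta$ with probability at least $1-2^{-n}\theta^{-2}$. On that event the excess risk is at least $(1-\theta)m/2\ge(1-3\theta)\Delta/2$.
\end{proof}

\subsection{Proof for Section \ref{sec:adapt}}

\begin{proof}[\bf Proof of Theorem \ref{thm:adapt}]
Write $\cE_j=\int\cE\,d\hat\rho_{\lambda_j}$ and $\bar g_j=\int g_\beta\,\hat\rho_{\lambda_j}(d\beta)$.

\smallskip\noindent\textit{Step 1: the tests.}
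Condition on the first sample. Fix $i<j$, and put $Z=\phi_i-\phi_j=\xi(\bar g_i-\bar g_j)$ and $y=y_j$. Apply Lemma \ref{lem:pb} to $\pm Z$ with $b=\min\{1,\sqrt{y/(nPZ^2)}\}$, to $Z^2$ with $b=1/2$, and to $-Z^2$ with $b=1$. With probability at least $1-4e^{-y}$,
\[
|(P-P_n')Z|\le2\sqrt{\frac{yPZ^2}{n}}+\frac{2y}n,\qquad
PZ^2\le2P_n'Z^2+\frac{4y}n,\qquad
P_n'Z^2\le2PZ^2+\frac yn .
\]
Since $\sum_{j\ge1}4je^{-y_j}\le\epsilon$, these bounds hold for all pairs with probability at least $1-\epsilon$. They imply
\[
|(P-P_n')Z|\le T_{ij},\qquad
2T_{ij}\le6\sqrt{\frac{2yPZ^2}{n}}+\frac{18y}{n}\le\kappa PZ^2+\frac{36y}{n\kappa}.
\]
Moreover, $Z^2\le\bar g_i+\bar g_j$, so \eqref{eq:margin} gives $\kappa PZ^2\le\delta(\cE_i+\cE_j+2\nu(h))$.

As $PZ=\cE_i-\cE_j$, a replacement never increases the risk. If the current index $i$ is not replaced by $j$, then $\cE_i\le\cE_j+2T_{ij}$. Rearranging shows that, for every $0\le j\le M$,
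\begin{equation}\label{eq:select}
\int\cE\,d\hat\rho_{\hat\lambda}\le(1+4\delta)\cE_j+4\delta\nu(h)+\frac{72y_j}{n\kappa}.
\end{equation}

\smallskip\noindent\textit{Step 2: a good candidate.}
Put $a=\kappa\sqrt{Ln}$. If $a\le s$, take $j=0$. In \eqref{eq:lambda} this corresponds to $u=\kappa/(400d)$, and
\[
\frac{su}{n\kappa}+e^{-u}\sqrt{L/n}\le2\sqrt{L/n}\le3\psi(\kappa).
\]

If $a>s$, put $u^*=\log(1+a/s)\in(\log2,a]$. For $j\ge1$, the value $\lambda_j$ corresponds to $u_j=4a2^{-j}$. Let $j$ be the largest integer with $u_j\ge u^*$. Then $j\ge1$ and $2^j\le6a\le3\sqrt{Ln}$, so $j\le M$. Also $u_j<2u^*\le\log(4Ln)$. By Lemma \ref{lem:psi},
\[
\frac{su_j}{n\kappa}+e^{-u_j}\sqrt{L/n}\le3\psi(\kappa).
\]
Finally, $j\le c\log(1+a)\le c\,su^*=c\,n\kappa\psi(\kappa)$.

In both cases $j$ is deterministic and $y_j\le c[n\kappa\psi(\kappa)+\log(2/\epsilon)]$. Apply Theorem \ref{thm:main} to $\lambda_j$ and insert the result into \eqref{eq:select}.
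\end{proof}

\end{document}
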